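\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}

\title{Identification under Sparse Perturbations by a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observations taken before and after a sparse change of the latent variables can
reveal those variables. Ahuja, Hartford and Bengio (2022) made this precise in four
theorems, which treat perturbations of single latents, disjoint blocks, overlapping
blocks and contiguous blocks. We derive all four from one double count. In each
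setting, one can list blocks that cover every latent the same number of times, say
$r$. Each estimated latent must then lie in at least $r$ of the learner's blocks, and
sparsity leaves no room for more. Hence an estimated latent can mix two true latents
only if they lie in exactly the same blocks. The proof uses no determinant expansion,
no intersection of subspaces and no case analysis. It also removes the requirement
that the length of the contiguous blocks divide the latent dimension.
\end{abstract}

\section{Introduction}

Walk into an unfamiliar lecture hall and try the switches by the door. One dims a row
of lamps, and another dims a column. No switch controls a single lamp, yet you can
soon name each lamp by the switches that it responds to. An agent that pushes balls
around a table and sees only pixels is in a similar position, except that it must also
discover the variables that its actions move. Is the list of actions that move a
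latent variable enough to separate it from the others?

\citet{ahuja2022sparse} gave a positive answer for several families of sparse
perturbations. Under a regularity condition, disjoint perturbation blocks are
identified up to affine transforms, overlapping blocks are resolved into their
intersections and differences, and contiguous blocks determine every latent up to
permutation and scaling. Their proof is built in layers. It first shows that the
estimated latents are affine in the true ones. It then treats disjoint blocks by rank
computations on submatrices, once for known targets and again for unknown targets. For
overlapping blocks it applies that result to two partitions and compares coefficients
in several cases. Finally, for contiguous blocks it applies the overlapping result to
two tilings chosen for each latent.

In this work, we replace everything after the affine step by a count. Our
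contributions are as follows.
\begin{itemize}
\item We show that if the blocks cover all latents equally often, then an estimated
latent depends only on true latents that respond to exactly the same groups of
perturbations as it does (Proposition~\ref{prop:count}). The proof is one inclusion
and one inequality.
\item We obtain Theorems 1--4 of \citet{ahuja2022sparse} at full strength as the cases
in which each latent is covered $1$, $1$, $2$ and $p$ times. None of the four is used
to prove another.
\item The same proof gives their Theorem 4 for every block length $p<d$, where $d$ is
the latent dimension, and their Theorem 1 for any number $m\geq d$ of perturbations.
\end{itemize}
The proofs are complete and include the affine step. Beyond calculus and linear
algebra, they use only the fact that a non-zero analytic function has a zero set of
measure zero, which the original proof also uses.

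\section{Related works}

Latent variables are not identified from independent samples of a general non-linear
mixture \citep{hyvarinen1999}. \citet{locatello2020} obtained identification from
pairs of observations that differ in a few independent latents.
\citet{ahuja2022sparse} dispensed with independence, using a technique from
\citet{ahuja2022properties} for the affine step. Our proof of that step is theirs,
shortened by omitting the mean value theorem. The new part is what follows it.

The closest earlier argument is due to \citet{lachapelle2022} and
\citet{lachapelle2022partial}, who pass from linear identification to disentanglement
in four steps. They derive an inclusion of supports from a spanning condition, extract
a permutation from the expansion of a determinant, use sparsity to turn the permuted
inclusion into an equality, and then deduce the form of the mixing matrix. The
determinant step is still in use in recent work \citep{zheng2026,li2026}. We borrow
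their first step and the idea of making an inclusion tight by sparsity. Our
observation is that, under equal coverage, the count is tight at \emph{every} non-zero
entry of the matrix at once. There is then no permutation to extract, and the count
itself gives the form of the matrix. Their longer argument has the advantage of
allowing unequal coverage.

Related ideas appear in dictionary learning, where uniqueness is proved by matching
spans of columns and intersecting them \citep{hillar2015,garfinkle2019}. In
particular, \citet{garfinkle2019} already use equal coverage, under the name of
regular hypergraphs, with cyclic intervals as an example. They combine a count of
incidences with intersections of spans to treat overcomplete and noisy dictionaries.
In the present problem the count suffices, and it also handles blocks that do not
intersect in single latents. In a multi-view model, \citet{yao2024} identify
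intersections of identified blocks, and their differences under an independence
condition. We do not invoke any of these results.

\section{Latent identification under sparse perturbations}

Assumptions 1--8, Proposition 1 and Theorems 1--4 carry the same numbers as in the
June 2022 arXiv version of \citet{ahuja2022sparse}. We write $[d]=\{1,\dots,d\}$,
$e_j$ for the standard basis vectors, $\supp v=\{j: v_j\neq 0\}$, and
$\R^{\B}$ for the span of $\{e_j: j\in\B\}$.

\paragraph{Data generation process}
There are $m$ unknown perturbations
$\Delta=\{\delta_1,\dots,\delta_m\}\subseteq\R^d$, indexed by $\I=[m]$. Each sample
shows a scene before and after each of them.

\begin{assumption}\label{as:dgp}
A sample $(x,\tilde x_1,\dots,\tilde x_m)$ is given by
\[
z\sim\mathbb{P}_Z,\qquad x=g(z),\qquad \tilde x_k=g(z+\delta_k)\quad(k\in\I).
\]
Here $\mathbb{P}_Z$ is a continuous distribution with support $\R^d$, and
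$g:\R^d\to\R^n$ is an injective analytic map.
\end{assumption}

\paragraph{Learning objective}
The learner chooses an encoder $f:\R^n\to\R^d$ and guesses
$\delta'_1,\dots,\delta'_m\in\R^d$. We call this choice a \emph{solution} if the
guesses span $\R^d$ and all samples satisfy
\begin{equation}\label{eq:identity}
f(\tilde x_k)=f(x)+\delta'_k\qquad(k\in\I).
\end{equation}
The estimated latents are $\hat z=f(x)=a(z)$, where $a=f\circ g$. The encoder is not
assumed to be injective.

\begin{definition}
A set $S\subseteq[d]$ of latents is \textbf{identified up to an invertible affine
transform} if, for some $S'\subseteq[d]$, the subvector $\hat z_{S'}$ is an invertible
affine function of $z_S$. A matrix is \textbf{block-diagonal} for a partition of $[d]$
if its $(l,j)$ entry vanishes whenever $l$ and $j$ lie in different parts.
\end{definition}

\subsection{Sparse perturbations}

We begin with the affine step, in which sparsity plays no role.

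\begin{assumption}\label{as:span}
$\Delta$ spans $\R^d$.
\end{assumption}

\begin{assumption}\label{as:reg}
The map $a$ is analytic. For $b\in\Delta$ and $i,j\in[d]$, the set
\[
\mathcal{S}^{ij}(b)=\big\{\theta\in\R^d:\
\partial_j a_i(z+b)=\partial_j a_i(z)+b^{\mathsf T}\nabla\partial_j a_i(\theta)
\text{ for some } z\in\R^d\big\}
\]
has positive Lebesgue measure.
\end{assumption}

\citet{ahuja2022sparse} state this condition for a fixed vector $b$ and apply it with
each perturbation in the role of $b$. We have made that quantifier explicit.
Section~\ref{sec:discussion} shows that a single $b$ would not suffice.

\begin{proposition}\label{prop:affine}
Under Assumptions \ref{as:dgp}--\ref{as:reg}, every solution has the form
$\hat z=Az+c$, where $A$ is invertible and $A\delta_k=\delta'_k$ for all $k\in\I$.
\end{proposition}

All proofs are in the Appendix (Section~\ref{sec:proofs}). We next isolate what the
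four sparse settings have in common.

\begin{definition}\label{def:balanced}
\textbf{Balanced lists and signatures.} Let $q_1,\dots,q_s$ be subsets of $\I$, with
repetitions allowed. The true and the estimated latents that $q_t$ moves are
\[
\B_t=\bigcup_{k\in q_t}\supp\delta_k
\qquad\text{and}\qquad
\B'_t=\bigcup_{k\in q_t}\supp\delta'_k .
\]
The \textbf{signatures} of $z_j$ and $\hat z_i$ are
\[
\sigma(j)=\{t: j\in\B_t\}
\qquad\text{and}\qquad
\sigma'(i)=\{t: i\in\B'_t\}.
\]
For an integer $r\geq1$, the list is \textbf{$r$-balanced} if
\begin{enumerate}
\item[(a)] $\{\delta_k\}_{k\in q_t}$ spans $\R^{\B_t}$ for every $t$;
\item[(b)] $|\B'_t|\leq|\B_t|$ for every $t$;
\item[(c)] $|\sigma(j)|=r$ for every $j$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:count}
Under Assumptions \ref{as:dgp} and \ref{as:reg}, fix a solution and an $r$-balanced
list. For each $T\subseteq[s]$, the estimated latents with signature $T$ are an
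invertible affine function of the true latents with signature $T$. In particular,
$\hat z=\Pi\tilde\Lambda z+c$, where $\Pi$ is a permutation matrix and $\tilde\Lambda$
is invertible and block-diagonal for the partition of the true latents by signature.
\end{proposition}

To see the idea, take two balls on a table, so that $d=4$. Suppose four groups of
perturbations move the first ball, the second ball, both horizontal coordinates and
both vertical coordinates. Each true coordinate responds to two groups. The learner
may assign two estimated latents to each group, which makes eight assignments in all.
An estimated latent responds to every group that moves a coordinate it depends on, so
each of the four needs at least two assignments. If one of them mixed two coordinates,
it would need at least three, and the total would be at least nine.

\subsubsection{Non-overlapping perturbations}

A vector is \emph{$p$-sparse} if it has $p$ non-zero entries. For the guesses, ``at
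most $p$'' is enough in everything that follows.

\begin{assumption}\label{as:one}
Every $\delta_k$ is one-sparse.
\end{assumption}

\begin{theorem}\label{thm:one}
Under Assumptions \ref{as:dgp}--\ref{as:one}, every solution with one-sparse guesses
satisfies $\hat z=\Pi\Lambda z+c$, with $\Pi$ a permutation matrix and $\Lambda$ an
invertible diagonal matrix.
\end{theorem}

The original statement takes $m=d$ and reaches larger $m$ by subsampling. Here $m$ is
unrestricted.

For perturbations that move several latents, call $\supp\delta_k$ the \emph{block} of
perturbation $k$. A \emph{group} consists of all the perturbations in $\I$ with a
given block. A set of perturbations is \emph{blockwise and non-overlapping} if its
distinct blocks partition $[d]$.

\begin{assumption}\label{as:disjoint}
Every $\delta_k$ is $p$-sparse, and $\I$ is blockwise and non-overlapping.
\end{assumption}

\begin{assumption}\label{as:labels}
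The learner is told which perturbations share a group, and its guesses within each
group have a common support.
\end{assumption}

\begin{theorem}\label{thm:blocks}
Under Assumptions \ref{as:dgp}--\ref{as:reg}, \ref{as:disjoint} and \ref{as:labels},
every solution with $p$-sparse guesses satisfies $\hat z=\Pi\tilde\Lambda z+c$. Here
$\Pi$ is a permutation matrix, and $\tilde\Lambda$ is invertible and block-diagonal
with one $p\times p$ block for each perturbation block.
\end{theorem}

Both theorems are the case $r=1$ of Proposition~\ref{prop:count}. If the agent pushes
one ball at a time, the two coordinates of a ball share a signature and may be mixed,
while coordinates of different balls cannot be.

\subsubsection{Overlapping perturbations}

Overlaps help because they give more latents distinct signatures.

\begin{assumption}\label{as:overlap}
Every $\delta_k$ is $p$-sparse, and the span of every group has dimension $p$. Two
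distinct subsets $\I_1,\I_2\subseteq\I$ are each blockwise and non-overlapping.
\end{assumption}

\begin{theorem}\label{thm:overlap}
Under Assumptions \ref{as:dgp}, \ref{as:reg}, \ref{as:labels} and \ref{as:overlap},
let $\B^1$ be any block of $\I_1$ and $\B^2$ any block of $\I_2$. Every solution with
$p$-sparse guesses identifies each of $\B^1\cap\B^2$, $\B^1\setminus\B^2$ and
$\B^2\setminus\B^1$ up to an invertible affine transform.
\end{theorem}

This is the case $r=2$, since two partitions cover every latent twice. The last
setting is the case $r=p$.

\begin{assumption}\label{as:cyclic}
The blocks are the sets $\{t,\dots,t+p-1\}$ for $t\in[d]$, with indices modulo $d$ and
$1\leq p<d$. The span of every group has dimension $p$.
\end{assumption}

\begin{theorem}\label{thm:cyclic}
Under Assumptions \ref{as:dgp}, \ref{as:reg}, \ref{as:labels} and \ref{as:cyclic},
every solution with $p$-sparse guesses satisfies $\hat z=\Pi\Lambda z+c$, with $\Pi$ a
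permutation matrix and $\Lambda$ an invertible diagonal matrix.
\end{theorem}

The original Assumption 8 also requires $p$ to divide $d$, so that the blocks can be
arranged into partitions. The count does not need partitions.

\section{Discussion and limitations}\label{sec:discussion}

Equal coverage is available in all four theorems, but it cannot be deleted from
Proposition~\ref{prop:count}. With $d=3$ and blocks $\{1,2\}$ and $\{2,3\}$, the three
signatures are distinct. Yet for small $\varepsilon\neq0$ the map
$z\mapsto(z_1,\,z_2+\varepsilon z_1,\,z_3)$ preserves the support of every
perturbation and mixes two latents.

We have kept Assumption~\ref{as:reg}, which is strong. Every affine map satisfies it,
so for a solution under Assumptions \ref{as:dgp} and \ref{as:span} it is equivalent to
$a$ being affine. Some such condition is needed. Let $d=2$, let $g$ be the identity,
and let $\delta_k=\delta'_k=e_k$ for $k=1,2$. Then
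$f(z)=(z_1+\sin 2\pi z_2,\ z_2)$ is an analytic solution that is not affine, although
$\mathcal{S}^{ij}(e_1)=\R^2$ for all $i,j$.

Finally, Theorems \ref{thm:blocks}--\ref{thm:cyclic} use group labels, as the
originals do. We do not treat the randomized search without labels that
\citet{ahuja2022sparse} discuss as an extension in their appendix.

\begin{thebibliography}{99}

\bibitem[Ahuja et~al.(2022a)]{ahuja2022sparse}
Ahuja, K., Hartford, J., and Bengio, Y. (2022a).
Weakly supervised representation learning with sparse perturbations.
\emph{NeurIPS}. arXiv:2206.01101.

\bibitem[Ahuja et~al.(2022b)]{ahuja2022properties}
Ahuja, K., Hartford, J., and Bengio, Y. (2022b).
Properties from mechanisms: An equivariance perspective on identifiable representation
learning. \emph{ICLR}. arXiv:2110.15796.

\bibitem[Garfinkle and Hillar(2019)]{garfinkle2019}
Garfinkle, C.~J. and Hillar, C.~J. (2019).
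On the uniqueness and stability of dictionaries for sparse representation of noisy
signals. \emph{IEEE Transactions on Signal Processing}. arXiv:1606.06997.

\bibitem[Hillar and Sommer(2015)]{hillar2015}
Hillar, C.~J. and Sommer, F.~T. (2015).
When can dictionary learning uniquely recover sparse data from subsamples?
\emph{IEEE Transactions on Information Theory}. arXiv:1106.3616.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999}
Hyv\"arinen, A. and Pajunen, P. (1999).
Nonlinear independent component analysis: Existence and uniqueness results.
\emph{Neural Networks}, 12(3):429--439.

\bibitem[Lachapelle and Lacoste-Julien(2022)]{lachapelle2022partial}
Lachapelle, S. and Lacoste-Julien, S. (2022).
Partial disentanglement via mechanism sparsity. arXiv:2207.07732.

\bibitem[Lachapelle et~al.(2022)]{lachapelle2022}
Lachapelle, S., Rodr\'iguez L\'opez, P., Sharma, Y., Everett, K., Le~Priol, R.,
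Lacoste, A., and Lacoste-Julien, S. (2022).
Disentanglement via mechanism sparsity regularization: A new principle for nonlinear
ICA. \emph{CLeaR}. arXiv:2107.10098.

\bibitem[Li et~al.(2026)]{li2026}
Li, L., Tian, J., and Zhang, K. (2026).
CausalBind: Causal modeling and learning for protein-molecule virtual screening.
arXiv:2610.07340.

\bibitem[Locatello et~al.(2020)]{locatello2020}
Locatello, F., Poole, B., R\"atsch, G., Sch\"olkopf, B., Bachem, O., and
Tschannen, M. (2020).
Weakly-supervised disentanglement without compromises. \emph{ICML}.

\bibitem[Mityagin(2015)]{mityagin2015}
Mityagin, B.~S. (2015).
The zero set of a real analytic function. arXiv:1512.07276.

\bibitem[Yao et~al.(2024)]{yao2024}
Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G.,
von K\"ugelgen, J., and Locatello, F. (2024).
Multi-view causal representation learning with partial observability.
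\emph{ICLR}. arXiv:2311.04056.

\bibitem[Zheng et~al.(2026)]{zheng2026}
Zheng, Y., Klindt, D., Balestriero, R., and Sch\"olkopf, B. (2026).
DSReg: Provably recovering individual world latents without reconstruction.
arXiv:2610.09457.

\end{thebibliography}

\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

We use one standard fact: a real analytic function on $\R^d$ that vanishes on a set of
positive Lebesgue measure vanishes identically \citep[Proposition~0]{mityagin2015}.

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Equation \eqref{eq:identity} says that $a(z+\delta_k)=a(z)+\delta'_k$. This holds for
every $z$, because $a$ is continuous and $\mathbb{P}_Z$ has full support.
Differentiating gives $\partial_j a_i(z+\delta_k)=\partial_j a_i(z)$. Hence
$\mathcal{S}^{ij}(\delta_k)$ is the zero set of the analytic function
$\delta_k^{\mathsf T}\nabla\partial_j a_i$, which therefore vanishes identically. The
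$\delta_k$ span $\R^d$, so all second derivatives of $a$ vanish and $a(z)=Az+c$. Now
\eqref{eq:identity} reads $A\delta_k=\delta'_k$, and $A$ is invertible because the
guesses span $\R^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By (a) and (c), $\Delta$ spans $\R^d$, so Proposition~\ref{prop:affine} applies. If
$j\in\B_t$, then $e_j$ is a linear combination of $\{\delta_k\}_{k\in q_t}$. The column
$Ae_j$ is the same combination of $\{\delta'_k\}_{k\in q_t}$, so it is supported in
$\B'_t$. That is,
\begin{equation}\label{eq:inclusion}
A_{ij}\neq0\quad\Longrightarrow\quad\sigma(j)\subseteq\sigma'(i).
\end{equation}
No row of $A$ is zero, so $|\sigma'(i)|\geq r$ for every $i$. On the other hand,
\[
\sum_{i=1}^d|\sigma'(i)|=\sum_{t=1}^s|\B'_t|
\leq\sum_{t=1}^s|\B_t|=\sum_{j=1}^d|\sigma(j)|=dr .
\]
Hence $|\sigma'(i)|=r$ for every $i$, and the inclusion in \eqref{eq:inclusion} is an
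equality.

Thus $A$ is the direct sum, over $T\subseteq[s]$, of linear maps from the true
coordinates with signature $T$ to the estimated coordinates with signature $T$. Each
summand is bijective because $A$ is. For the last claim, let $\Pi$ match true and
estimated coordinates of equal signature, and put $\tilde\Lambda=\Pi^{-1}A$.
\end{proof}

It remains to name a balanced list for each theorem. In Theorems
\ref{thm:blocks}--\ref{thm:cyclic} the list consists of groups, so condition (b) holds:
Assumption~\ref{as:labels} and the sparsity of the guesses give
$|\B'_t|\leq p=|\B_t|$. In Theorems \ref{thm:overlap} and \ref{thm:cyclic}, condition
(a) is the hypothesis that the span of each group has dimension $p$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Since $\Delta$ is one-sparse and spans $\R^d$, it contains a non-zero multiple of each
$e_t$. Let $q_t$ consist of one such perturbation. This list is $1$-balanced, and the
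signatures $\sigma(j)=\{j\}$ are distinct, so $\tilde\Lambda$ is diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
List all the groups. The coordinate projection onto $\R^{\B_t}$ fixes the
perturbations in $q_t$ and sends the others to zero. Since $\Delta$ spans $\R^d$, this
gives (a). The list is $1$-balanced, and the partition by signature is the partition
into blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
List the group of each block of $\I_1$, and then the group of each block of $\I_2$. A
block common to both is listed twice. This list is $2$-balanced. The signature of a
latent records whether it lies in $\B^1$ and whether it lies in $\B^2$. Each of
$\B^1\cap\B^2$, $\B^1\setminus\B^2$ and $\B^2\setminus\B^1$ is therefore a union of
signature classes, and is identified by the estimated latents with those signatures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
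Let $q_t$ be the group with block $\{t,\dots,t+p-1\}$. Then
$\sigma(j)=\{j-p+1,\dots,j\}$ modulo $d$, so the list is $p$-balanced. Since $p<d$,
this cyclic interval determines its last element $j$. The signatures are therefore
distinct, and $\tilde\Lambda$ is diagonal.
\end{proof}

\end{document}
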